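\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}

\title{Mergeable Sketches with a Secret Hash\\ Are Inherently Private at Common Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic counters and duplicate-insensitive cardinality sketches are known to protect privacy on large inputs without added noise. We prove a result of this kind for every finite, order-invariant mergeable sketch that reads keys only through a secret, fully random hash function. The class contains all linear sketches with independent, identically distributed columns over a finite abelian group, such as Count-Min, CountSketch and fixed-precision $F_p$ counters. The entire state is released, and the sketch is not modified.

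Suppose that the sketch has $S$ bits and that one record changes its key. Two keys then change their frequencies. Assume that the old and new frequencies of one key are each shared by at least $n$ other keys, and those of the other key by at least $k\le n$ keys. Frequency zero always counts as shared. For an absolute constant $C$, $n\ge CS$ and $\delta\le1/3$, the change is $(\eps,\delta)$-indistinguishable with
\[
\eps=C\left(\sqrt{\frac{S\ln(1/\delta)}{nk}}+\frac{\ln(1/\delta)}{k}\right),
\]
whenever this number is at most $1/2$. Thus compression alone gives the guarantee associated with sampling keys at rate $S/n$. For $\delta\le n^{-2}$, the bound is optimal over the class up to a constant factor when its first term sufficiently exceeds the second. Neither the assumption of shared frequencies nor the restriction on $S$ can be dropped.
\end{abstract}

\section{Introduction}

A sketch replaces a long stream of records by a short random summary. Since most of the input is forgotten, one may hope that the summary can be published as it is. Bojko, Grining and Klonowski~\cite{BGK} confirmed this hope for the Morris and MaxGeo Counters: after sufficiently many increments, their own randomness provides differential privacy. They asked for the privacy parameters of other counters, having listed Bloom filters and $F_p$ counters among the examples. Dickens, Thaler and Ting~\cite{DTT} then treated all hash-based, order-invariant sketches that ignore duplicates.

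Many important sketches do not ignore duplicates. Count-Min, CountSketch and the estimators of frequency moments add up the contributions of all records. For them, the usual explanation of inherent privacy fails. A new record rarely changes a cardinality sketch of a large set, whereas it always changes a CountSketch. Moreover, a linear sketch may store the length of the stream exactly. Noise-free results are available for Gaussian and stable projections~\cite{BBDS,WPS}, but they rely on special properties of those distributions.

We show that no particular update rule or distribution is needed. When the hash is secret, the distribution of a sketch depends only on the \emph{profile} of the stream, that is, on the number of keys of each frequency. The profile itself is not private, because an adversary who knows all the other records sees exactly how the last one changes it. Our theorem says that a small mergeable sketch blurs the large entries of the profile, even when it records the length exactly. The resulting privacy bound is the one obtained by sampling the keys at random, although no sampling takes place.

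As in~\cite{BGK,DTT}, the input must be large in a suitable sense. Here the frequencies affected by the change must be common. The guarantee therefore concerns specified pairs of neighbouring streams. On streams with bounded frequencies, a fixed, public list of artificial records turns it into ordinary differential privacy.

\subsection{Paper structure and results}

Throughout, $S$ is the size of the sketch in bits, $\ell=\ln(1/\delta)$, and the hash is secret and fully random. Our contributions are the following.

\begin{itemize}
\item Every sketch hides a change of key with $\eps=O\bigl(\sqrt{S\ell/(nk)}+\ell/k\bigr)$, provided that this is at most $1/2$ and $n\ge CS$. Here $n\ge k$ are lower bounds on the numbers of keys sharing the affected frequencies (Theorem~\ref{thm:main}). For $k=n$ and $\ell\le S$, the bound is $O(\sqrt{S\ell}/n)$.
\item This follows from a general theorem on sums of independent elements of a finite commutative monoid (Theorem~\ref{thm:sum}), which assumes neither symmetry nor aperiodicity.
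\item For $\delta\le n^{-2}$ and sufficiently large $Sk/(n\ell)$, the bound is attained up to a constant factor. Examples also show why the assumptions are needed (Theorem~\ref{thm:lower}).
\item Under similar assumptions, we obtain guarantees for any number of sketches sharing one hash, and for the insertion of records (Section~\ref{sec:app}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:dp} and~\ref{sec:sketch} introduce the privacy notion and the class of sketches, and Section~\ref{sec:scenario} describes the adversary. The theorems are stated in Section~\ref{sec:results} and applied in Section~\ref{sec:app}. Their proofs occupy Section~\ref{sec:proofs}, with three elementary lemmas left to Appendix~\ref{app}. Section~\ref{sec:concl} lists open problems.

\section{Previous and Related Work}\label{sec:related}

\paragraph{Differential Privacy literature}
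Differential privacy originates in~\cite{DMNS}; see~\cite{DR} for background. It is known that random sampling protects a record whose value is shared by many others~\cite{CM06,LQS}. Gehrke, Hay, Lui and Pass~\cite{GHLP} developed this observation into crowd-blending privacy. Our assumption of common frequencies is of the same kind. Those papers obtain differential privacy from a sampling step, whose role is played here by the limited size of the sketch.

\paragraph{Sketches and their applications}
HyperLogLog~\cite{HLL} estimates the number of distinct keys. Linear sketches estimate frequency moments~\cite{AMS,Indyk} and individual frequencies~\cite{CCF,CMS}. In all these cases, the summaries of two streams can be merged into the summary of their union. This makes them suitable for distributed aggregation, and it is the only algebraic property that we use.

\paragraph{Sketches and preserving privacy}
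Particular counters were analysed in~\cite{BGK,Choi,SST}. The closest general result is that of Dickens, Thaler and Ting~\cite{DTT}. It concerns duplicate-insensitive sketches and gives $\eps$ of order $S/n$, where $n$ is the number of distinct keys. Their argument bounds the probability that a new key alters the state, so it does not apply to sketches that change at every step.

Among linear sketches, Blocki, Blum, Datta and Sheffet~\cite{BBDS} treated Gaussian projections, and Wang, Pinelis and Song~\cite{WPS} treated $p$-stable projections for $p\le1$. The inherent privacy of CountSketch was studied under assumptions on the distribution of the input in~\cite{LLSS}, and conjectures on the privacy of sketches appear in~\cite{LLSS2}. Das and Dasgupta~\cite{DD} exploit secret signs in private sketches for regression. We know of no earlier noise-free guarantee with small $\delta$ that covers arbitrary column distributions.

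Another approach adds noise, either to the counters~\cite{PT,Zhao} or to the final estimate~\cite{BGMZ,Tetek}. It needs no assumption on the profile, but it changes the mechanism. Desfontaines, Lochbihler and Basin~\cite{DLB} showed that accurate cardinality sketches are not private against an adversary who knows the hash. Secrecy of the hash is therefore essential for us.

\paragraph{Origin of the tools}
Lemma~\ref{lem:cond} is the standard bound on the effect of conditioning independent variables, used by Csisz\'ar~\cite{Csiszar} and Raz~\cite{Raz}. Drucker~\cite{Drucker} showed that a short function of many independent inputs is stable under fixing one of them. Part~(a) of our Theorems~\ref{thm:main} and~\ref{thm:sum} is a direct application of that idea. The main work lies in parts~(b) and~(c), where $\delta$ may be exponentially small.

\section{Differential Privacy Preliminaries}\label{sec:dp}

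A \emph{stream} is a finite sequence of records, each carrying a key from an infinite universe. The \emph{frequency} of a key is the number of its records. A key of frequency one is a \emph{singleton}, and a key of frequency zero is \emph{fresh}. Two streams are \emph{neighbours} if they differ in the key of one record. We write $\log$ for the binary logarithm.

\begin{definition}[Indistinguishability]
For random variables $V,V'$, write $V\preceq_{\eps,\delta}V'$ if
\[
\Pr[V\in A]\le e^{\eps}\Pr[V'\in A]+\delta
\]
for every set $A$. Write $V\approx_{\eps,\delta}V'$ if this holds in both directions. A mechanism $M$ is \emph{$(\eps,\delta)$-differentially private} on a family of streams if $M(x)\approx_{\eps,\delta}M(x')$ for all neighbours $x,x'$ in the family.
\end{definition}

Both relations are preserved by randomised post-processing. For $\eps\le1/2$, two consecutive comparisons with parameters $(\eps,\delta)$ give one with parameters $(2\eps,3\delta)$. We shall work with test functions bounded away from zero.

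\begin{fact}\label{fact:test}
Let $\eps\le1/2$ and $0<\delta\le1/3$. If $\E g(V)\le e^\eps\,\E g(V')$ for every function $g$ with values in $[\delta,1]$, then $V\preceq_{\eps,\delta}V'$.
\end{fact}

Indeed, the choice $g=\delta+(1-\delta)\ind_A$ gives the additive term $(e^\eps-1)\delta/(1-\delta)\le\delta$.

\paragraph{Example 1} (Sampling)
Keep every key with probability $\gamma\le1/2$ and publish the number of kept keys of a given frequency. If there are $k$ or $k+1$ such keys, the likelihood ratio at the outcome $j$ is $(1-\gamma)(k+1)/(k+1-j)$. Binomial concentration gives $\eps=O\bigl(\sqrt{\gamma\ell/k}+\ell/k\bigr)$ when $k/\ell$ is large enough. Our main bound is this expression with $\gamma=S/n$.

\section{Sketches --- preliminaries}\label{sec:sketch}

A commutative monoid is a set with an associative, commutative operation $+$ and a neutral element $0$.

\begin{definition}[Sketch]\label{def:sketch}
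An \emph{$S$-bit sketch} has as its states a commutative monoid $G$ with $|G|\le2^S$. The keys receive independent, identically distributed hash values. Given these values, the records contribute independent random elements of $G$, and the distribution of a contribution depends only on the hash value of its key. The state $M(x)$ is the sum of the contributions of the records of $x$.
\end{definition}

Usually a contribution is a deterministic function of the hash value. The operation $+$ is the merge operation.

\subsection{Linear sketches}

Let $G$ be a finite abelian group, and let the hash value of key $i$ be a column $h_i\in G$. If key $i$ has frequency $x_i$, the state is $\sum_i x_ih_i$. The distribution of a column is arbitrary. This covers Count-Min, CountSketch, counting Bloom filters, the sketch of~\cite{AMS}, and the sketches of~\cite{Indyk} with rounded coefficients. In each case the counters are stored modulo a fixed integer.

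\subsection{Probabilistic counters}

HyperLogLog and the MaxGeo Counter, with bounded registers, are sketches in which $+$ is the coordinatewise maximum. So is a Bloom filter. A Count-Min table whose cells are independent Morris Counters is a randomised function of the table with exact cells. It therefore inherits our guarantees, with the size $S$ of the exact table.

\subsection{Order-invariant algorithms}

Consider any deterministic finite-state algorithm that reads hash values one by one, and whose state depends only on the multiset read. Define the sum of two reachable states as the state reached on the sum of two corresponding multisets. The choice of multisets is irrelevant, because either of them may be read first, after which only its state matters. Hence every such algorithm is a sketch.

\section{Privacy-Preserving Survey via Sketches}\label{sec:scenario}

We use the trusted aggregator of~\cite{BGK}, but an answer may now be any key, such as a visited address.
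\begin{enumerate}
\item The aggregator draws a hash function and keeps it secret.
\item Every participant submits a key over a secure channel.
\item The aggregator inserts the keys into the sketch and publishes its final state.
\end{enumerate}

\paragraph{Adversary}
The adversary \textbf{can} know the design of the sketch, the number of participants and every record except one, and can process the published state without computational limits. The adversary \textbf{cannot} evaluate the hash function or observe the computation. Nothing is assumed to be random about the records.

The published state still supports all queries that do not evaluate the hash, including estimates of frequency moments and cardinalities. It can also be merged with other states built with the same hash; their joint release is the subject of Corollary~\ref{cor:shared}.

\section{Formulation of main results}\label{sec:results}

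From now on, $S\ge1$, $0<\delta\le1/3$, $\ell=\ln(1/\delta)$, and $1\le k\le n$ are integers. The letter $C$ denotes a sufficiently large absolute constant. Put
\[
\eps_1(n,k)=C\left(\frac Sn+\frac\ell k\right),\qquad
\eps_2(n,k)=C\left(\sqrt{\frac{S\ell}{nk}}+\frac\ell k\right).
\]
We omit the arguments when they are $(n,k)$.

\subsection{Privacy of a sketch}

Let $x,x'$ be neighbours whose differing record has key $i$ in $x$ and key $i'$ in $x'$. Let $a$ and $b$ be the frequencies of $i$ and $i'$ among the remaining records. The two frequencies are thus $(a+1,b)$ in $x$ and $(a,b+1)$ in $x'$. Let $N_s$ be the number of keys other than $i,i'$ that have frequency $s$. In particular, $N_0=\infty$.

\begin{theorem}\label{thm:main}
Let $M$ be any $S$-bit sketch, and assume that $N_b,N_{b+1}\ge n$.
\begin{enumerate}
\item[(a)] The total variation distance between $M(x)$ and $M(x')$ is at most $2\sqrt{S/n}$.
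\item[(b)] Let $\eps_1\le1/2$. If $N_{a+1}\ge k$, then $M(x)\preceq_{\eps_1,\delta}M(x')$. If $N_a\ge k$, then $M(x')\preceq_{\eps_1,\delta}M(x)$.
\item[(c)] Let $n\ge CS$ and $\eps_2\le1/2$. If $N_a,N_{a+1}\ge k$, then $M(x)\approx_{\eps_2,\delta}M(x')$.
\end{enumerate}
\end{theorem}

The bounds do not depend on the magnitudes of $a$ and $b$. For $b=0$, the first assumption just asks for $n$ singletons. The proof is in Subsection~\ref{pf:main}.

\subsection{General result on sums of independent elements}

Let $H=(\alpha_0,\beta_0,\alpha_1,\beta_1)$ be a random quadruple of elements of a finite commutative monoid $G$ such that
\begin{equation}\label{eq:relation}
\alpha_0+\beta_0=\alpha_1+\beta_1\quad\text{almost surely}.
\end{equation}
Let $R$ be a sum of $n$ copies of $\beta_0$, $n$ copies of $\beta_1$, $k_0\ge0$ copies of $\alpha_0$ and $k_1\ge0$ copies of $\alpha_1$. For $j\in\{0,1\}$, obtain $V_j$ by adding to $R$ one more copy of $\alpha_j$ and one more copy of $\beta_j$. All these summands, including the last two, are independent.

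\begin{theorem}\label{thm:sum}
Assume that $\beta_0$ and $\beta_1$ take values in a submonoid with at most $2^S$ elements.
\begin{enumerate}
\item[(a)] The total variation distance between $V_0$ and $V_1$ is at most $2\sqrt{S/n}$.
\item[(b)] If $k_0\ge k$ and $\eps_1\le1/2$, then $V_0\preceq_{\eps_1,\delta}V_1$.
\item[(c)] If $k_0,k_1\ge k$, $n\ge CS$ and $\eps_2\le1/2$, then $V_0\approx_{\eps_2,\delta}V_1$.
\end{enumerate}
\end{theorem}

The proof is in Subsection~\ref{pf:sum}.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ for which the following hold. In each example $b=0$ and $N_1=n$.
\begin{enumerate}
\item[(a)] Let $n\ge17$, $\delta\le n^{-2}$ and $Sk\ge C_0n\ell$. There are an $S$-bit sketch and neighbours with $N_a=N_{a+1}=k$ such that $M(x')\preceq_{\eps,\delta}M(x)$ fails for $\eps=c_0\sqrt{S\ell/(nk)}$.
\item[(b)] For every integer $1\le r\le n$, there are a linear sketch with $S=r\log(2n+4)$ and neighbours with $N_a=0$ such that $M(x')\preceq_{\eps,\delta}M(x)$ forces $\delta\ge r/(e(n+2))$, whatever the value of $\eps$.
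\item[(c)] There are a sketch with $S=O(n\log(2n))$ and neighbours with $N_a=N_{a+1}=n$ such that some event has probability $0$ for $M(x)$ and at least $0.9$ for $M(x')$.
\end{enumerate}
\end{theorem}

Part~(a) matches Theorem~\ref{thm:main}(c). Part~(b) shows that a very small $\delta$ cannot be guaranteed at a rare frequency. By part~(c), the condition $n\ge CS$ can be weakened by at most a logarithmic factor. The proof is in Subsection~\ref{pf:lower}.

\section{Practical applications}\label{sec:app}

In this section $M$ is an arbitrary $S$-bit sketch. The corollaries are proved in Subsection~\ref{pf:main}.

\subsection{Arrangements of the survey scenario}

If there are many singletons, the affected frequencies need to be only moderately common.

\begin{corollary}\label{cor:dp}
Let $n\ge CS$ and $\eps_2\le1/2$. If $N_1\ge n$ and $N_a,N_{a+1},N_b,N_{b+1}\ge k$, then $M(x)\approx_{2\eps_2,3\delta}M(x')$.

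In particular, initialise the sketch with $n$ artificial singletons and $k$ artificial keys of each frequency $2,\dots,a_{\max}$, all distinct from the real keys. The resulting mechanism is $(2\eps_2,3\delta)$-differentially private on the streams whose frequencies are at most $a_{\max}$.
\end{corollary}

The artificial keys play the role of the artificial increments of~\cite{BGK}. Their numbers are fixed and may be published. Without them, the singletons alone give a one-sided guarantee to most keys.

\begin{corollary}\label{cor:most}
Let $x$ have length $L$ and more than $n$ singletons, and let $\eps_1\le1/2$. There is a set of at most $2\sqrt{Lk}$ keys with the following property. If $x^*$ arises by giving a fresh key to one record whose key is outside this set, then $M(x)\preceq_{\eps_1,\delta}M(x^*)$.
\end{corollary}

The owner of such a record can thus plausibly claim to have submitted a key used by nobody else. The exceptional keys are few, but they may account for many records.

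\subsection{Sketches sharing one hash}

Sketches that are to be merged must use the same hash. Their randomness is then dependent, so the composition theorem does not apply. Suppose that $d$ streams are sketched with one hash. The \emph{type} of a key is the vector of its $d$ frequencies. Let $e_j$ be the $j$th unit vector.

\begin{corollary}\label{cor:shared}
Let $n\ge CS$ and $\eps_2\le1/2$. Consider a record of stream $j$ whose key has type $\tau+e_j$. Assume that among the other keys, at least $n$ have type $e_j$, at least $k$ have type $\tau$, and at least $k$ have type $\tau+e_j$. Then the $d$-tuples of states before and after giving this record a fresh key satisfy $\approx_{\eps_2,\delta}$.
\end{corollary}

The parameter $\eps_2$ involves the size of a single sketch and does not depend on $d$, although the assumption on types becomes stronger as $d$ grows. Taking consecutive parts of one stream covers the publication of a running sketch at fixed checkpoints.

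\subsection{Hiding the number of records}

An exact counter is a sketch, so the length of the stream cannot be hidden in general. Many sketches hide it nevertheless, at least up to parity. Let $\xi$ be the contribution of a singleton.

\begin{corollary}\label{cor:length}
Let $x$ have at least $n\ge CS$ singletons, and let $\eps=\eps_2(n,n)\le1/2$.
\begin{enumerate}
\item[(a)] Suppose that $G$ is a group and that $-\xi$ is distributed as $\xi$. If $x'$ is $x$ with two additional singletons, then $M(x)\approx_{\eps,\delta}M(x')$.
\item[(b)] Suppose that there is a pair $(\xi_1,\xi_2)$ such that each of $\xi_1$, $\xi_2$ and $\xi_1+\xi_2$ is distributed as $\xi$. Then the same conclusion holds for one additional singleton.
\end{enumerate}
\end{corollary}

\paragraph{Example 2}
Part~(a) covers CountSketch and every linear sketch over $\ZZ_2$. Two singletons are needed here, because the sum of a row of CountSketch over the integers has the parity of the length. Part~(b) covers duplicate-insensitive sketches, with $\xi_1=\xi_2$. It also covers linear sketches whose columns are multiplied by independent uniform elements of $\{-1,0,1\}$. For these, use one column, and take as the two multipliers the first two entries of a random permutation of $(-1,0,1)$.

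\section{Proofs}\label{sec:proofs}

\subsection{General result on sums (Theorem~\ref{thm:sum})}\label{pf:sum}

If the last two summands of $V_j$ came from the same copy of $H$, then \eqref{eq:relation} would make the distributions of $V_0$ and $V_1$ equal. We therefore estimate the cost of replacing one copy of $H$ by two independent ones. This cost is a covariance of two quantities. The first measures the dependence between $H$ and a partial sum, and has size about $\sqrt{S/n}$. The second measures the influence of $H$ on the final test, and has size about $\sqrt{\ell/k}$.

\paragraph{Roadmap of the proof:}
\begin{enumerate}
\item The information phase bounds the dependence on $H$ and gives part~(a) (Lemma~\ref{lem:flat}).
\item The decoupling phase bounds the covariance, after discarding the outcomes in which the partial sum reveals too much about $H$ (Lemma~\ref{lem:dec}). It gives part~(b).
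\item The averaging phase compensates for the discarded outcomes by using many partial sums (Lemma~\ref{lem:bad}). It removes the term $S/n$ and gives part~(c).
\end{enumerate}

For probability measures on a finite set, write $P[\varphi]$ for an expectation and
\[
\rho(P,Q)^2=\sum_z\bigl(\sqrt{P(z)}-\sqrt{Q(z)}\bigr)^2
\]
for the squared Hellinger distance. Total variation distance is at most $\rho$.

\paragraph{The information phase}
Let $\mu$ be the distribution of $H$, and let $h$ range over its support. Regard $\alpha_j,\beta_j$ as coordinate functions of $h$. Take $H$ and further copies $H_t^0,H_t^1$, $0\le t<n$, all independent, and define
\[
X_0=0,\qquad X_{t+1}=X_t+\beta_0(H_t^0)+\beta_1(H_t^1).
\]
The next objects depend on a time $1\le t\le n$, which we display only when necessary. Put $Y_j=X_t+\beta_j(H)$, and let $p_j$ be its distribution. Its support has at most $2^S$ elements. For $y$ in this support, set
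\[
f_j(y,h)=\frac{\Pr[Y_j=y\mid H=h]}{p_j(y)},\qquad
D_j(y)=\sum_h\mu(h)\Bigl(\sqrt{f_j(y,h)}-1\Bigr)^2 .
\]
Thus $f_j(y,\cdot)\mu$ is the conditional distribution of $H$ given $Y_j=y$. By \eqref{eq:relation},
\begin{equation}\label{eq:common}
Y_0+\alpha_0(H)=Y_1+\alpha_1(H).
\end{equation}
The sum $Y_j$ contains $t+1$ independent copies of $\beta_j$. Given the underlying copies of $H$, the probability of $Y_j=y$ is a symmetric function of them. Lemma~\ref{lem:cond} therefore gives
\begin{equation}\label{eq:past}
D_j(y)\le\frac1t\ln\frac1{p_j(y)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(a)]
Take $t=n$. The squared Hellinger distance between the distribution of $(Y_j,H)$ and $p_j\otimes\mu$ equals $\E D_j(Y_j)$, which is at most $S/n$ by \eqref{eq:past}. Apply the map $(y,h)\mapsto y+\alpha_j(h)$ and add the $k_0+k_1$ remaining summands of $R$. The product measure becomes the distribution of $V_j$. By \eqref{eq:common}, the joint distribution has the same image for both values of $j$. The triangle inequality completes the proof.
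\end{proof}

In parts~(b) and~(c) we have $n\ge k\ge2C\ell$, so $n\ge15$. Put
\[
m=\lfloor n/4\rfloor\ge\frac n5,\qquad
q=\frac{S+\ell}{m},\qquad
\lambda=\frac{\ell}{\min(k,m)}\le\frac{5\ell}{k},\qquad
\TT=\{m,\dots,3m-1\}.
\]
Fix $g\colon G\to[\delta,1]$, and let $Z_j=\E g(V_j)\ge\delta$. For a coordinate function $\zeta$, define
\[
T_\zeta v(x)=\E v(x+\zeta(H)).
\]
These operators commute and preserve the class of functions with values in $[\delta,1]$. Let
\[
u_t=T_{\beta_0}^{\,n-t}\,T_{\beta_1}^{\,n-t}\,T_{\alpha_0}^{\,k_0}\,T_{\alpha_1}^{\,k_1}g,
\qquad g_{j,t}=T_{\alpha_j}T_{\beta_j}u_t .
\]
Then $g_{j,t}(X_t)$, $0\le t\le n$, is a martingale with mean $Z_j$.

Suppose that $v=T_\zeta^{\,s}v'$, where $s\ge1$ and $v'$ has values in $[\delta,1]$. For any $x\in G$, apply Lemma~\ref{lem:cond} to $v'(x+\zeta(h_0)+\dots+\zeta(h_s))$. This gives
\begin{equation}\label{eq:future}
\rho\left(\frac{v(x+\zeta(\cdot))}{T_\zeta v(x)}\,\mu,\ \mu\right)^2\le\frac\ell s .
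\end{equation}

Now fix $t\in\TT$ and $i,j\in\{0,1\}$. Since $n-t\ge m+1$, we can remove one factor $T_{\beta_i}$ from $g_{j,t}$ and write $g_{j,t}=T_{\beta_i}v_{ij}$, where $v_{ij}$ still contains the factor $T_{\beta_i}^{\,m}$. In particular, $v_{jj}=T_{\alpha_j}u_t$. On the underlying probability space, define probability measures $Q_j$ and $Q_{ij}$ by the respective densities
\[
\frac{g_{j,t}(X_t)}{Z_j}\qquad\text{and}\qquad\frac{v_{ij}(Y_i)}{Z_j}.
\]
Finally, let
\[
\phi(z)=\min(z,2)-1,\qquad F_i=f_i(Y_i,H),\qquad\Phi_i=\phi(F_i).
\]
Note that $F_i>0$ almost surely, that $|\Phi_i|\le1$, and that $\Phi_i=1$ when $F_i>2$.

\begin{lemma}\label{lem:flat}
For $t\in\TT$ and $i,j\in\{0,1\}$,
\[
\rho(Q_{ij},Q_j)^2\le\min(q,\lambda),\quad
Q_{ij}[D_i(Y_i)]\le q,\quad
Q_j[\Phi_i^2]\le20q,\quad
Q_j[\Phi_i]\le14q .
\]
\end{lemma}

\begin{proof}
Both densities are functions of $(X_t,H)$, and the two measures give $X_t$ the same distribution. Conditioning on $X_t$ and using \eqref{eq:future}, we get $\rho(Q_{ij},Q_j)^2\le\ell/m\le\min(q,\lambda)$.

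Since $v_{ij}\le1$, we have $Q_{ij}[1/p_i(Y_i)]\le2^S/Z_j\le2^S/\delta$. The second bound follows from \eqref{eq:past} and Jensen's inequality.

The density of $Q_{ij}$ depends only on $Y_i$. So under $Q_{ij}$, the conditional distribution of $H$ given $Y_i=y$ is still $f\mu$, where $f=f_i(y,\cdot)$. As $\mu[\phi(f)]\le\mu[f-1]=0$, Lemma~\ref{lem:elem} gives
\[
\mu[f\phi(f)^2]\le12D_i(y),\qquad
\mu[f\phi(f)]\le\mu[(f-1)\phi(f)]\le6D_i(y).
\]
Hence $Q_{ij}[\Phi_i^2]\le12q$ and $Q_{ij}[\Phi_i]\le6q$. By Lemma~\ref{lem:hell},
\[
Q_j[\Phi_i^2]\le(\sqrt{12}+1)^2q\le20q,\qquad
Q_j[\Phi_i]\le(6+2\sqrt{12}+1)q\le14q.\qedhere
\]
\end{proof}

\paragraph{The decoupling phase}

\begin{lemma}\label{lem:dec}
Fix $t\in\TT$ and $j$ with $k_j\ge k$. Let $w$ be a random variable in $[0,2]$ that vanishes when $F_j>2$. Let $\kappa\in\{0,1\}$ and $\sigma^2=Q_j[(w-\kappa)^2]$. Then
\[
\Bigl|\E\bigl[w\,u_t(Y_j+\alpha_j(H))\bigr]-\E\bigl[w\,g_{j,t}(X_t)\bigr]\Bigr|
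\le\Bigl(16\sqrt{\lambda(\sigma^2+q)}+6\lambda\Bigr)Z_j .
\]
\end{lemma}

\begin{proof}
We compare both expectations with $\E[w\,v_{jj}(Y_j)]=Z_jQ_{jj}[w]$. The second one equals $Z_jQ_j[w]$. Lemmas~\ref{lem:flat} and~\ref{lem:hell}, applied to $w-\kappa$, give
\begin{equation}\label{eq:step1}
|Q_{jj}[w]-Q_j[w]|\le2\sigma\sqrt\lambda+2\lambda,\qquad
Q_{jj}[(w-\kappa)^2]\le2\sigma^2+8q .
\end{equation}

For the first expectation, let $\bar w(y,h)=\E[w\mid Y_j=y,H=h]$, with $\bar w=0$ where $f_j=0$, and put $\psi=f_j\bar w$. The assumption on $w$ ensures that $0\le\psi\le4$. Define probability measures on pairs $(y,h)$ by
\[
P'(y,h)=\frac{p_j(y)\mu(h)\,u_t(y+\alpha_j(h))}{Z_j},\qquad
Q'(y,h)=\frac{p_j(y)\mu(h)\,v_{jj}(y)}{Z_j}.
\]
The first expectation equals $Z_jP'[\psi]$, while $Q'[\psi]=Q_{jj}[w]$. The two measures have the same $y$-marginal, and $u_t$ contains the factor $T_{\alpha_j}^{\,k}$. So \eqref{eq:future} gives $\rho(P',Q')^2\le\lambda$.

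Where $f_j\le2$, we have $\psi-\kappa=f_j(\bar w-\kappa)+\kappa\phi(f_j)$. Where $f_j>2$, we have $\psi=0$ and $\phi(f_j)=1$. In both cases,
\[
(\psi-\kappa)^2\le4f_j(\bar w-\kappa)^2+2\phi(f_j)^2 .
\]
Conditional Jensen's inequality gives $Q'[f_j(\bar w-\kappa)^2]\le Q_{jj}[(w-\kappa)^2]$. Lemmas~\ref{lem:elem} and~\ref{lem:flat} give $Q'[\phi(f_j)^2]\le6Q_{jj}[D_j(Y_j)]\le6q$. Therefore $Q'[(\psi-\kappa)^2]\le8\sigma^2+44q$, and Lemma~\ref{lem:hell} yields
\[
|P'[\psi]-Q'[\psi]|\le2\sqrt{\lambda(8\sigma^2+44q)}+4\lambda .
\]
Adding the first bound in \eqref{eq:step1} proves the lemma, since $2+2\sqrt{44}<16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(b)]
Take $t=m$ and $w=\ind[F_0\le2](1-\Phi_1)$. This variable satisfies
\[
w\le1/F_1,\qquad(w-1)^2\le\Phi_0^2+\Phi_1^2,\qquad w\ge1-\Phi_1-2\Phi_0^2,
\]
where the first inequality follows from $2-z\le1/z$ for $z>0$. By Lemma~\ref{lem:flat}, $Q_0[(w-1)^2]\le40q$ and $Q_0[w]\ge1-54q$. Discarding the pairs with $f_1(y,h)=0$ and then using \eqref{eq:common}, we obtain
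\[
Z_1=\sum_{y,h}p_1(y)\mu(h)\,u_t(y+\alpha_1(h))
\ge\E\frac{u_t(Y_1+\alpha_1(H))}{F_1}
\ge\E\bigl[w\,u_t(Y_0+\alpha_0(H))\bigr].
\]
Lemma~\ref{lem:dec}, with $j=0$ and $\kappa=1$, now gives
\[
Z_1\ge\bigl(1-54q-16\sqrt{41\lambda q}-6\lambda\bigr)Z_0 .
\]
The subtracted quantity is $O(q+\lambda)=O(S/n+\ell/k)$. For large $C$ it is at most $\eps_1/2$, so $Z_0\le e^{\eps_1}Z_1$. Fact~\ref{fact:test} concludes the proof.
\end{proof}

\paragraph{The averaging phase}
Let $\chi_t$ be the indicator that both $F_0\le2$ and $F_1\le2$ at time $t$, and let
\[
B_t=\Pr[\chi_t=0\mid X_t].
\]
We first show that these probabilities are rarely large for many times at once.

\begin{lemma}\label{lem:bad}
We have $\Pr\bigl[\sum_{t\in\TT}B_t>m\bigr]\le8m\,2^Se^{-m/240}$.
\end{lemma}

\begin{proof}
All sums in this proof run over $\TT$. Let $B_t^j=\Pr[F_j>2\mid X_t]$, so that $B_t\le B_t^0+B_t^1$. We fix $j$ and bound the probability of $\sum B_t^j>m/2$. Put
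\[
U_t=X_t+\beta_j(H_t^j),\qquad I_t=\ind[f_{j,t}(U_t,H_t^j)>2].
\]
The pair $(U_t,H_t^j)$ is distributed as $(Y_j,H)$ at time $t$.

Given all the increments before time $t$, the variable $2^{-I_t}$ has mean $1-B_t^j/2\le e^{-B_t^j/2}$. Hence $\E\bigl[2^{-\sum I_t}e^{\sum B_t^j/2}\bigr]\le1$, and
\[
\Pr\Bigl[\sum B_t^j>m/2,\ \sum I_t\le m/4\Bigr]\le(2/e)^{m/4}\le e^{-m/14}.
\]

To bound $\sum I_t$, we condition in the opposite direction. Let $I_t'=I_t\ind[p_{j,t}(U_t)\ge e^{-m/240}]$. Condition on $U_t$, on $H_t^{1-j}$ and on all the increments after time $t$. This determines $I_s'$ for $s>t$. The conditional distribution of $H_t^j$ is $f_{j,t}(U_t,\cdot)\mu$, because those increments are independent of $(U_t,H_t^j)$. By Lemma~\ref{lem:elem}, the conditional probability of $I_t=1$ is at most $12D_{j,t}(U_t)$. So, by \eqref{eq:past}, that of $I_t'=1$ is at most $1/20$. Applying this successively for $t=m,m+1,\dots$, we get $\E2^{\sum I_t'}\le(1+1/20)^{2m}\le e^{m/10}$, whence
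\[
\Pr\Bigl[\sum I_t'>m/4\Bigr]\le e^{m/10}\,2^{-m/4}\le e^{-m/14}.
\]

Finally, $I_t\ne I_t'$ for some $t\in\TT$ with probability at most $2m\,2^Se^{-m/240}$. Add the three bounds and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}(c)]
For $t=m,\dots,3m-1$ in turn, let $\omega_t$ be the largest number in $[0,1]$ such that
\[
\sum_{s=m}^{t}\omega_s(1-B_s)\le m .
\]
It is a function of $X_0,\dots,X_t$, and it equals $1$ for $t<2m$. The total weight is
\begin{equation}\label{eq:total}
W=\sum_{t\in\TT}\omega_t(1-B_t)=\min\Bigl(m,\ 2m-\sum_{t\in\TT}B_t\Bigr).
\end{equation}
Moreover, the second half of $\TT$ only supplies weight lost in the first half:
\begin{equation}\label{eq:second}
\sum_{t=2m}^{3m-1}\omega_t(1-B_t)\le\sum_{t=m}^{2m-1}B_t .
\end{equation}

Put $w_t=\omega_t\chi_t$. By \eqref{eq:common}, the number
\[
\Lambda=\frac1m\sum_{t\in\TT}\E\bigl[w_t\,u_t(X_t+\beta_j(H)+\alpha_j(H))\bigr]
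\]
does not depend on $j$. We fix $j$ and show that $\Lambda$ is close to $Z_j$.

Let $\Gamma=g_{j,n}(X_n)\in[\delta,1]$. The independence of $H$ and the martingale property give
\begin{equation}\label{eq:mart}
\E[w_t\,g_{j,t}(X_t)]=\E[\omega_t(1-B_t)\Gamma].
\end{equation}
Apply Lemma~\ref{lem:dec} to $w_t$, with $\kappa=1$ for $t<2m$ and $\kappa=0$ for $t\ge2m$. Denote the corresponding values of $\sigma^2$ by $\sigma_t^2$. For $t<2m$, the inequality $1-\chi_t\le\Phi_0^2+\Phi_1^2$ and Lemma~\ref{lem:flat} give
\[
\sigma_t^2=\E[B_t\Gamma]/Z_j\le40q .
\]
For $t\ge2m$, the inequality $w_t^2\le w_t$ and \eqref{eq:mart} give $\sigma_t^2\le\E[\omega_t(1-B_t)\Gamma]/Z_j$. By \eqref{eq:second}, these latter values sum to at most $40qm$. The average of $\sigma_t^2$ over the $2m$ times is therefore at most $40q$. Summing the bounds of Lemma~\ref{lem:dec}, and using \eqref{eq:mart} and the concavity of the square root, we find
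\[
\Bigl|\Lambda-\frac1m\E[W\Gamma]\Bigr|\le\bigl(32\sqrt{41\lambda q}+12\lambda\bigr)Z_j .
\]

For large $C$, the assumptions imply $m\ge480(S+\ell)$. Since $\E\Gamma=Z_j\ge\delta$, formula \eqref{eq:total} and Lemma~\ref{lem:bad} give
\[
0\le Z_j-\frac1m\E[W\Gamma]\le8m\,2^Se^{-m/240}\le8m\,e^{-m/480}Z_j .
\]
Here $8me^{-m/480}=O(1/m)=O(\lambda)$. Thus $|\Lambda-Z_j|\le\eta Z_j$ for both $j$, where
\[
\eta=O\bigl(\sqrt{\lambda q}+\lambda\bigr)=O\left(\sqrt{\frac{S\ell}{nk}}+\frac\ell k\right).
\]
For large $C$ we have $\eta\le\eps_2/3\le1/6$. Both $Z_0/Z_1$ and $Z_1/Z_0$ are then at most $(1+\eta)/(1-\eta)\le e^{3\eta}\le e^{\eps_2}$. Fact~\ref{fact:test} concludes the proof.
\end{proof}

\subsection{Main result for sketches (Theorem~\ref{thm:main})}\label{pf:main}

\begin{proof}
Draw one hash value and, given it, the contributions $\xi_1,\dots,\xi_{a+b+1}$ of $a+b+1$ records. Split their sum in two ways:
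\[
\alpha_0=\sum_{s\le a+1}\xi_s,\quad\beta_0=\sum_{s>a+1}\xi_s,\qquad
\alpha_1=\sum_{s\le a}\xi_s,\quad\beta_1=\sum_{s>a}\xi_s .
\]
Then \eqref{eq:relation} holds. The four variables are distributed as the total contributions of keys of frequencies $a+1$, $b$, $a$ and $b+1$, respectively.

Different keys contribute independently. So the keys $i,i'$ supply the last two summands of $V_0$ in $M(x)$, and those of $V_1$ in $M(x')$. The keys counted by the assumptions supply $R$. All the remaining keys add an independent summand with the same distribution in both streams, which is post-processing.

Part~(a) follows from Theorem~\ref{thm:sum}(a) with $k_0=k_1=0$. In parts~(b) and~(c), a frequency may belong to both $\{a,a+1\}$ and $\{b,b+1\}$. We then divide its keys between the two roles. It suffices to apply Theorem~\ref{thm:sum} with $\lfloor n/2\rfloor$ and $\lfloor k/2\rfloor$ and to enlarge $C$. For the second statement of~(b), interchange the indices $0$ and $1$.
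\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Let $x^*$ be the stream in which the differing record has a fresh key. Apply Theorem~\ref{thm:main}(c) to the pairs $(x,x^*)$ and $(x',x^*)$, and combine the comparisons. When all frequencies are at most $a_{\max}$, the artificial keys ensure the assumptions for every pair of neighbours.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:most}]
Call a key of $x$ exceptional if at most $k$ keys have its frequency. Let $s=\sqrt{L/k}$. At most $ks$ exceptional keys have frequency at most $s$, and at most $L/s$ keys have a larger frequency. The total is at most $2\sqrt{Lk}$. For every other key, $N_{a+1}\ge k$ and $N_1\ge n$, so Theorem~\ref{thm:main}(b) applies with $b=0$.
\end{proof}

\begin{proof}[Proofs of Corollaries~\ref{cor:shared} and~\ref{cor:length}]
We repeat the proof of Theorem~\ref{thm:main}(c) with other quadruples.

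For Corollary~\ref{cor:shared}, work in $G^d$. Let $\alpha_1$ be the contribution of a key of type $\tau$, and let $\beta_1$ be the contribution of one more record of that key in stream $j$. Put $\alpha_0=\alpha_1+\beta_1$ and $\beta_0=0$. Both $\beta_0$ and $\beta_1$ lie in the $j$th factor of $G^d$, which has at most $2^S$ elements.

For Corollary~\ref{cor:length}, take $H=(0,0,-\xi,\xi)$ in part~(a), and $H=(\xi_1+\xi_2,0,\xi_1,\xi_2)$ in part~(b). Every coordinate is either zero or distributed as the contribution of a singleton, so the singletons of $x$ supply $R$. They are divided between at most three roles, which affects only $C$.
\end{proof}

\subsection{Optimality (Theorem~\ref{thm:lower})}\label{pf:lower}

We use Slud's inequality~\cite{Slud}. If $J$ is binomial with parameters $r$ and $\theta\le1/4$, and $r\theta\le j\le r$ is an integer, then
\[
\Pr[J\ge j]\ge\Pr\left[\mathcal N\ge\frac{j-r\theta}{\sqrt{r\theta(1-\theta)}}\right],
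\]
where $\mathcal N$ is standard normal. Recall also that $\Pr[\mathcal N\ge z]\ge e^{-z^2}/4$ for $z\ge0$.

\begin{proof}
(a) The sketch has $r=\lfloor S/2\rfloor\ge S/3$ cells. Each cell consists of a parity bit and a flag, merged by addition modulo $2$ and by maximum. The hash assigns a key to each cell independently with probability $p=1/(16n)$. In every assigned cell, a record flips the parity and, independently with probability $a^{-1/2}$, sets the flag. Here $a$ is a large odd number. Apart from $i,i'$, the streams contain $n$ singletons and $k$ keys of each of the frequencies $a$ and $a+1$.

The cells are independent and identically distributed. Let $\theta,\theta'$ be the probabilities that a cell equals $(1,1)$ for $x,x'$. As $a\to\infty$, the flag comes to indicate whether one of the $2k+1$ frequent keys is assigned to the cell. With $z=1-2p$,
\begin{align*}
2\theta&\longrightarrow1-z^{n+k}-(1-p)^{2k+1}(1-z^n),\\
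2\theta'&\longrightarrow1-z^{n+k+2}-(1-p)^{2k+1}(1-z^{n+1}).
\end{align*}
The limit of $\theta'-\theta$ is
\[
pz^n\bigl(z^k(1+z)-(1-p)^{2k+1}\bigr)\ge pz^n(2z^{k+1}-1)\ge7p/16 .
\]
The limit of $\theta'$ is at most $(2k+1)p$, by a union bound. The limit of $\theta$ is at least $kp(1-p)^{n+2k}\ge13kp/16$, the probability that a key of frequency $a$ is alone in the cell. Hence we can fix $a$ so that
\[
kp/2\le\theta,\qquad\theta+p/4\le\theta'\le4kp\le1/4 .
\]
In particular, $\ln(\theta'/\theta)\ge1/(17k)$ and $r\theta'\ge Sk/(96n)\ge C_0\ell/96$.

Let $s=\frac14\sqrt{r\theta'\ell}$. For large $C_0$, we have $68\le s\le r\theta'-1$. Let $J$ count the cells equal to $(1,1)$, and let $A=\{J\ge r\theta'+s\}$. Since $(s+1)/\sqrt{r\theta'(1-\theta')}\le\sqrt\ell/2$, Slud's inequality gives $\Pr[M(x')\in A]\ge\delta^{1/4}/4$.

The log-likelihood ratio of the two binomial distributions is affine in $J$. Its slope is at least $\ln(\theta'/\theta)$, and its value at $r\theta'$ is a relative entropy, hence nonnegative. On $A$ it is therefore at least $2\eps^*$, where $\eps^*=s/(34k)\ge2/n$. Consequently,
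\[
\Pr[M(x')\in A]-e^{\eps^*}\Pr[M(x)\in A]
\ge(1-e^{-\eps^*})\frac{\delta^{1/4}}4
\ge\frac{\delta^{1/4}}{4n}\ge\frac{\delta^{3/4}}4>\delta .
\]
Finally, $\eps^*\ge c_0\sqrt{S\ell/(nk)}$ with $c_0=1/(136\sqrt{96})$.

(b) Use $r$ counters modulo $2n+4$. A key is assigned to at most one counter, each with probability $1/(n+2)$, and its records increment that counter. Take $a=n+2$, with $n$ singletons as the only other keys. For $x$, every counter is at most $n$ or lies between $n+3$ and $2n+3$. For $x'$, some counter equals $n+2$ with probability
\[
\frac r{n+2}\Bigl(1-\frac1{n+2}\Bigr)^{n+1}\ge\frac r{e(n+2)} .
\]

(c) Hash the keys uniformly to $100n^2$ values. Store the set of values seen, passing to an absorbing overflow state if it has more than $2n+2$ elements. This needs $O(n\log(2n))$ bits. Take $a=1$, with $n$ further keys of each of the frequencies $1$ and $2$. The stream $x$ has only $2n+1$ keys. For $x'$, the stored set has $2n+2$ elements with probability at least $1-\binom{2n+2}2/(100n^2)\ge0.94$.
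\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The inherent privacy of probabilistic counters has a counterpart for all finite, order-invariant mergeable sketches with a secret random hash. A change of key is hidden when the affected frequencies are common and the sketch is small. The bound depends on the sketch only through its size, and its main term is optimal in the range of Theorem~\ref{thm:lower}(a).

Our constant $C$ is large, so analyses of particular counters remain preferable for small instances. There is also a logarithmic gap between the sufficient condition $n\ge CS$ and the example of Theorem~\ref{thm:lower}(c). We have not determined the optimal bound when the term $\ell/k$ dominates.

Two assumptions deserve further study. The proof uses full independence of the hash values, whereas many implementations use limited independence. It also uses commutativity, which excludes Count-Min with conservative updates. It would be interesting to know whether a random order of the records can replace commutativity.

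\appendix
\section{Technical Lemmas}\label{app}

\begin{lemma}\label{lem:cond}
Let $\Psi(h_1,\dots,h_s)\in[0,1]$ be a symmetric function with mean $z>0$ under $\mu^{\otimes s}$. Let $\pi$ be a one-dimensional marginal of $P=\Psi\mu^{\otimes s}/z$. Then $\rho(\pi,\mu)^2\le\frac1s\ln\frac1z$.
\end{lemma}

\begin{proof}
Relative entropy with respect to a product measure is superadditive, so
\[
s\,\KL(\pi\|\mu)\le\KL(P\|\mu^{\otimes s})=P[\ln(\Psi/z)]\le\ln(1/z).
\]
By Jensen's inequality,
\[
\rho(\pi,\mu)^2=2-2\sum_h\sqrt{\pi(h)\mu(h)}\le-2\ln\sum_h\sqrt{\pi(h)\mu(h)}\le\KL(\pi\|\mu).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hell}
If $|\varphi|\le K$ and $\rho=\rho(P,Q)$, then
\[
\sqrt{P[\varphi^2]}\le\sqrt{Q[\varphi^2]}+K\rho,\qquad
|P[\varphi]-Q[\varphi]|\le2\rho\sqrt{Q[\varphi^2]}+K\rho^2 .
\]
\end{lemma}

\begin{proof}
The first bound is the triangle inequality for the vectors $\varphi\sqrt P$ and $\varphi\sqrt Q$. For the second, write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. The Cauchy--Schwarz inequality gives $|P[\varphi]-Q[\varphi]|\le\rho\bigl(\sqrt{P[\varphi^2]}+\sqrt{Q[\varphi^2]}\bigr)$, and we insert the first bound.
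\end{proof}

\begin{lemma}\label{lem:elem}
For $z\ge0$ and $\phi(z)=\min(z,2)-1$,
\[
\phi(z)^2\le(z-1)\phi(z)\le6(\sqrt z-1)^2,\qquad
z\,\phi(z)^2\le12(\sqrt z-1)^2 .
\]
\end{lemma}

\begin{proof}
For $z\le2$, we have $\phi(z)=(\sqrt z+1)(\sqrt z-1)$ and $(\sqrt z+1)^2<6$. For $z\ge2$, we have $\phi(z)=1\le z-1$. The ratios $(z-1)/(\sqrt z-1)^2$ and $z/(\sqrt z-1)^2$ decrease on this range, so the bounds follow from the case $z=2$.
\end{proof}

\end{document}
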